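# Finite Fair Kripke Structures for Root Rewriting by Left- or Right-Linear Shallow Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyer and Genet abstract a term rewriting system $\mathcal R$ by observing only the root steps made with a subset $\mathcal P$ of its rules. They state properties of this abstraction in R-LTL, which is LTL with regular sets of terms as predicates. They treat finite-state systems, and leave open how to prove such properties on over-approximations of infinite-state systems.

We study this question, on infinite paths, when $\mathcal P$ is a finite set of shallow rules that are all left-linear or all right-linear. For every $\mathcal R$, every initial set and every finite set of predicates, one finite Kripke structure with a fairness condition over-approximates the abstraction and satisfies exactly the same R-LTL formulas. This existence result is not effective.

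Model checking from a regular initial set is decidable, liveness included, if moreover $\mathcal R$ is finite and either right-linear and right-shallow, or left-linear, growing and finite-copying. In the second case every CTL\* formula defines an effectively regular set. This covers all finite shallow systems that are left-linear or right-linear. The problem becomes undecidable if variables may occur at depth two on either side of $\mathcal P$, or if finite copying is dropped.

## 1 Introduction

The aim of this paper is to verify temporal properties of infinite-state systems given by a term rewriting system (TRS). Tree automata completion [13] proves that bad terms are unreachable, but it forgets the order in which terms are reached. Boyer and Genet [5] recover part of this order. They write $t\dashrightarrow_{\mathcal P}t'$ when $t'$ is obtained from $t$ by any number of steps below the root, followed by one root step with a rule of $\mathcal P$. In their Java models, root steps are method calls and returns. For finite-state systems they turn this relation into a Kripke structure and check R-LTL formulas on it. They name over-approximations of infinite-state systems as the next objective.

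That objective raises two questions: whether a finite over-approximation can prove every true formula, and whether the truth of a formula can be decided. We answer them when $\mathcal P$ is finite, shallow, and left-linear or right-linear. Such rules can create, permute and discard arguments, and can either copy them or compare them. The arguments are terms of unbounded size, and the predicates inspect them entirely.

The contribution has three parts. First, a finite fair Kripke structure with the same R-LTL theory over the given predicates always exists, with no assumption on the rules used below the root (Theorem 1). The reason is that sequences of root steps are better-quasi-ordered.

Second, we decide whether a derivation can visit several regular sets infinitely often, for two classes of finite systems (Theorems 2 and 3). One consists of the left-linear growing systems that copy boundedly. The other consists of the right-linear right-shallow systems, and includes the ground, right-linear monadic and linear semi-monadic systems for which completion is exact.

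Third, we combine these results to decide full R-LTL for both classes (Theorem 4), also with a call stack at the root, and we show that natural relaxations are undecidable (Theorem 5).

The closest earlier results concern ground systems. On their one-step graphs LTL is undecidable, and fragments are decidable [26]. Löding [17] decided recurrence of one regular set, and To and Libkin [25] extended this to tree-automatic reachability relations. Bergsträßer, Ganardi, Lin and Zetzsche [3] treated several sets, answering a question of Löding. Both of our classes contain the ground systems, but their reachability relations are not tree-automatic in general. For non-linear shallow systems, the results we know about infinite derivations concern termination [14, 27].

## 2 Preliminaries

We refer to [2] for rewriting, [9] for tree automata and [7] for temporal logic. The signature $\mathcal F$ is finite, and terms outside rules are ground. In a rule $l\to r$, the term $l$ is not a variable and contains all variables of $r$.

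The arrow $\to$ denotes rewriting by $\mathcal R$. We write $\mathrm{pre}(X)$ and $\mathrm{post}(X)$ for the sets of terms that reach $X$ and are reached from $X$ by $\to^*$. A *derivation* records the rule and position of each step, and may contain idle steps. Its indices are called *instants*.

**Definition 1 (Classes of rules).** A term is *shallow* if its variables occur at depth at most one. A rule $l\to r$ is *shallow* if both sides are, and *right-shallow* if $r$ is. It is *growing* if the variables of $r$ occur in $l$ only at depth one. It is *collapsing* if $r$ is a variable.

We use the following results of [21, 24] throughout. Let $\mathcal R$ be finite and $X$ regular. If $\mathcal R$ is left-linear and growing, then $\mathrm{pre}(X)$ is effectively regular. If $\mathcal R$ is right-linear and right-shallow, then $\mathrm{post}(X)$ is effectively regular.

We identify a congruence of finite index with its set $Q$ of *classes*, which are the states of a deterministic tree automaton. It *saturates* $X$ if $X$ is a union of classes. One can compute such a congruence saturating any finitely many regular sets.

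**Definition 2 (Abstraction, admissible rules).** We write $t\dashrightarrow_{\mathcal P}t'$ if $\mathcal R$ rewrites $t$ to $l\sigma$ without root steps and $t'=r\sigma$, for some $l\to r\in\mathcal P$. A finite set $\mathcal P$ of shallow rules is *admissible* if

- its rules are all left-linear or all right-linear, and
- $\mathcal P\subseteq\mathcal R$, or $\mathcal P$ has no collapsing rule.

R-LTL and R-CTL\* are LTL and CTL\* with regular sets of terms as predicates. We interpret them on the *infinite* paths of $\dashrightarrow_{\mathcal P}$. In [5] loops are added at dead ends; the conventions agree when no dead end is reachable.

If $Q$ saturates the predicates, the *trace* of a path is its sequence of classes. A *fair Kripke structure* has states labelled by classes, initial states and fair states. Its traces come from the initial paths that visit fair states infinitely often. The trace sets of finite fair Kripke structures are the $\omega$-regular languages over $Q$.

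**Definition 3 (Recurrence, solution).** $\mathrm{Rec}(X_1,\dots,X_m)$ is the set of terms having an infinite derivation that visits every $X_j$ infinitely often. A *solution* of a directed graph labelled by sets of terms picks a term $\nu(x)$ in the label of each vertex $x$, so that $\nu(x)\to^*\nu(y)$ for every edge from $x$ to $y$.

By skipping instants, a derivation witnessing recurrence meets the $X_j$ in any prescribed infinite order.

We need these facts on better-quasi-orders (bqos) [15, 22]. Finite sets are bqos. Bqos are preserved by finite products, finite disjoint unions, inverse images and enlargement of the quasi-order. Finite words and finite trees labelled in a bqo are bqos under subword and homeomorphic embedding. Every bqo is a well-quasi-order and satisfies:

> **(B)** For every family $(x_{ij})_{i<j\in\mathbb N}$ there are $i<j<k$ with $x_{ij}\le x_{jk}$.

## 3 The Order on Sequences of Root Steps

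Let $\mathcal R$ be arbitrary and $\mathcal P$ admissible. Let $Q$ saturate the predicates and each singleton $\{g\}$, where $g$ is a ground subterm of a rule of $\mathcal P$.

**Definition 4 (Action).** An *action* is a pair $a=(l\to r,\theta)$, where $l\to r\in\mathcal P$ and $\theta$ maps the variables of $l$ to classes. We write $t\xrightarrow{a}t'$ if $t\dashrightarrow_{\mathcal P}t'$ by this rule, with $\sigma(x)\in\theta(x)$ for all $x$. Actions form a finite alphabet $\Gamma$, and $\xrightarrow{w}$ is defined by composition for $w\in\Gamma^+$. The last action of $w$ determines the class of the resulting term, written $\mathrm{cl}(w)$. We put
$$v\preceq w\quad\text{if}\quad {\xrightarrow{w}}\subseteq{\xrightarrow{v}}.$$

The quasi-order $\preceq$ is compatible with concatenation.

**Lemma 1.** *Suppose that $w$ ends with a collapsing action, $t\xrightarrow{w}t'\to^*t''$ and $t''\in\mathrm{cl}(w)$. Then $t\xrightarrow{w}t''$.*

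*Proof.* Let $l\to x$ be the last rule. Just before applying it, rewrite $t'$ to $t''$ at every position of $x$ in $l$. ∎

**Lemma 2.** *There is a decidable bqo $\sqsubseteq$ on $\Gamma^+$ that depends only on $\mathcal P$ and $Q$ and is contained in $\preceq$. In particular, $\preceq$ is a bqo.*

*Proof.* Cut a word after each collapsing action, and call the factors its *phases*. We first compare single phases.

Let $p=a_1\cdots a_n$ be a phase, with $a_j=(l_j\to r_j,\theta_j)$. It is *consistent* if $r_j$ and $l_{j+1}$ have the same root symbol for all $j<n$. Otherwise $\xrightarrow{p}$ is empty. A consistent phase has the following *diagram*.

- For each $j$ and each variable $x$ of $l_j$, there is one vertex labelled $\theta_j(x)$. Each occurrence of a ground argument $g$ of $l_j$ or $r_j$ has its own vertex, labelled $\{g\}$. By shallowness, every argument now has a vertex.
- For $j<n$, an edge leads from the $i$-th argument of $r_j$ to the $i$-th argument of $l_{j+1}$.
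- The $i$-th argument of $l_1$ is marked *input $i$*, and the $i$-th argument of $r_n$ is marked *output $i$*. If $r_n$ is a variable, its vertex is the only output.

Between root steps the arguments evolve independently. Hence $t\xrightarrow{p}t'$ holds exactly when $t=f(t_1,\dots,t_k)$, with $f$ the root of $l_1$, and there is a solution in which each $t_i$ rewrites to the value of input $i$ and the outputs give $t'$.

For phases with the same first action and the same last action, put $p\sqsubseteq p'$ in two cases. Either both are inconsistent, or both are consistent and some map from the diagram of $p$ to that of $p'$ preserves labels and marks and sends edges to directed paths. Composing a solution with such a map gives a solution, so $p\preceq p'$.

If $\mathcal P$ is left-linear, each vertex has at most one incoming edge. If it is right-linear, each vertex has at most one outgoing edge. Thus diagrams are rooted forests over finitely many labels and marks, all directed away from their roots or all directed towards them. Homeomorphic embeddings are maps of the required kind. So $\sqsubseteq$ is a bqo on phases.

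Now let $w$ and $w'$ have phases $p_0,\dots,p_m$ and $p'_0,\dots,p'_{m'}$. Put $w\sqsubseteq w'$ if there are $0=h(0)<\dots<h(m)=m'$ such that
$$p_i\sqsubseteq p'_{h(i)}\quad(i\ge0),\qquad \mathrm{cl}(p_{i-1})=\mathrm{cl}(p'_{h(i)-1})\quad(i\ge1).$$
This is subword embedding once each phase is tagged with the class of its predecessor and with flags for being first or last. It is therefore a decidable bqo.

Suppose $t_{-1}\xrightarrow{p'_0}t_0\xrightarrow{p'_1}\cdots\xrightarrow{p'_{m'}}t_{m'}$. If $i<m$, then $p_i$ ends with a collapse, so $\mathcal P\subseteq\mathcal R$. Thus $t_{h(i)}\to^*t_{h(i+1)-1}$, and both terms lie in $\mathrm{cl}(p_i)$. By Lemma 1, $p_i$ leads from $t_{h(i)-1}$ to $t_{h(i+1)-1}$. Finally, $p_m$ leads from $t_{m'-1}$ to $t_{m'}$. Hence $w\preceq w'$. ∎

**Lemma 3 (Lassos).** *If $t$ has a path labelled $uv_1v_2\cdots$, with all factors nonempty, then it has a path labelled $uv_1\cdots v_i(v_{i+1}\cdots v_j)^\omega$ for some $i<j$.*

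*Proof.* Put $v_{ij}=v_{i+1}\cdots v_j$, and colour $i<j<k$ according to whether $v_{ij}\preceq v_{jk}$. Ramsey's theorem gives a homogeneous set $n_0<n_1<\cdots$. By (B), the inequality holds on all its triples. Hence $v_{n_0n_1}\preceq v_{n_kn_{k+1}}$ for every $k$, and each of these factors can be replaced by $v_{n_0n_1}$. ∎

Only the actions become periodic. The terms on the path may all be different.

**Lemma 4 (Bases).** *From a context-free language $K\subseteq\Gamma^+$ one can compute a finite $K_0\subseteq K$ such that every $w\in K$ satisfies $v\preceq w$ for some $v\in K_0$.*

*Proof.* Take a grammar in Chomsky normal form. Let $K_A^n$ be the finite set of words derived from $A$ by trees of height at most $n$. Search for $n\ge1$ such that, for every $A$, each word of $K_A^{n+1}$ is $\sqsubseteq$-above a word of $K_A^n$. The search ends because $\sqsubseteq$ is a well-quasi-order. Since $\preceq$ is compatible with concatenation, induction on derivation trees shows that every word derived from $A$ is $\preceq$-above a word of $K_A^n$. ∎

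## 4 From Root Steps to Kripke Structure

**Theorem 1 (Finite abstraction).** *Let $\mathcal R$ be any TRS, $\mathcal P$ an admissible set of rules, $E$ any set of terms and $\Pi$ a finite set of regular predicates. There is a finite fair Kripke structure $K$ such that*

1. *every trace of $\dashrightarrow_{\mathcal P}$ from $E$ is a trace of $K$;*
2. *every ultimately periodic trace of $K$ is a trace of $\dashrightarrow_{\mathcal P}$ from $E$.*

*Consequently, an R-LTL formula over $\Pi$ holds on all infinite paths from $E$ if and only if it holds in $K$.*

*Proof.* By taking a finite union, we may assume that $E$ lies in one class. Call an infinite word of actions *realizable* if it labels a path from $E$. With a new letter $\diamond$, put
$$D=\{u\diamond v\mid u,v\in\Gamma^+\text{ and }uv^\omega\text{ is realizable}\}.$$

Extend $\preceq$ to $(\Gamma\cup\{\diamond\})^*$ as follows. The empty word is related only to itself. Words with one $\diamond$ are compared componentwise. Words with several $\diamond$ are all equivalent. This is a well-quasi-order compatible with concatenation, and the complement of $D$ is upward closed. A language that is upward closed for such an order is regular [11]. So $D$ is regular.

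Let $\sim$ be the syntactic congruence of $D$, restricted to $\Gamma^+$. Let $L$ be the union of the sets $[u]_\sim[v]_\sim^\omega$ over all $u\diamond v\in D$ with $uv\sim u$ and $vv\sim v$. It is $\omega$-regular.

Every realizable word belongs to $L$. Indeed, by Ramsey's theorem it factors as $uv_1v_2\cdots$, with all $v_i\sim v$, $vv\sim v$ and $uv\sim u$. Lemma 3 gives a realizable $u'v'^\omega$ with $u'\sim u$ and $v'\sim v$. Hence $u\diamond v\in D$.

Every ultimately periodic word of $L$ is realizable. Indeed, in a factorization witnessing membership in $[u]_\sim[v]_\sim^\omega$, two cut points have the same suffix. So the word is $u'v'^\omega$ with $u'\sim u$ and $v'\sim v$, and $u'\diamond v'\in D$.

Let $K$ define the image of $L$ under $\mathrm{cl}$, preceded by the class of $E$. Statement 1 follows. The words of $L$ that give a fixed ultimately periodic trace of $K$ form a nonempty $\omega$-regular set. This set contains an ultimately periodic word, which proves statement 2. Finally, a formula that fails in $K$ fails on an ultimately periodic trace. ∎

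**Example 1.** Let
$$\mathcal P=\{g(x)\to f(x,x),\quad f(x,y)\to f(x,y),\quad f(x,0)\to g(x)\},$$
let $\mathcal R=\mathcal P\cup\{s(0)\to0\}$, and let $E=\{g(s^n(0))\mid n\ge0\}$. The predicate $\mathit{Start}$ says that the root is $g$. The predicates $\mathit{Odd}$ and $\mathit{Even}$ give the parity of the second argument of a root $f$. For $k_i\ge1$, the sequence
$$\mathit{Start}\,(\mathit{Odd}\ \mathit{Even})^{k_1}\,\mathit{Start}\,(\mathit{Odd}\ \mathit{Even})^{k_2}\cdots$$
occurs on a path exactly when the $k_i$ are bounded. This is a standard non-$\omega$-regular condition [4], so $K$ must be a strict over-approximation.

Fairness is also necessary. The formula $(\mathbf{GF}\,\mathit{Odd}\land\mathbf{GF}\,\mathit{Even})\Rightarrow\mathbf{GF}\,\mathit{Start}$ is true. By König's lemma, every finite over-approximation without fairness admits the violating sequence $\mathit{Start}\,(\mathit{Odd}\ \mathit{Even})^\omega$.

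**Example 2.** One variable at depth two invalidates the theorem. Take $\mathcal R=\mathcal P=\{f(s(x))\to f(x),\ f(0)\to f(0)\}$, the initial terms $f(s^{n^2}(0))$, and $p=\{f(0)\}$. Each sequence $(\neg p)^np^\omega$ is definable by a formula, and it occurs exactly when $n$ is a square. No finite structure has this property.

## 5 Recurrence in Left-Linear Systems

To decide whether a lasso is realizable, we must handle arguments that survive forever. This is a recurrence problem. In this section $\mathcal R$ is finite, left-linear and growing.

**Definition 5 (Pieces, finite copying).** Along a derivation from $f(t_1,\dots,t_k)$, split each term as $C[s_1,\dots,s_n]$, with a *skeleton* $C$ and *pieces* $s_j$. Initially the pieces are the $t_i$. A step either rewrites a piece or is a *skeleton step*. A skeleton step erases the arguments matched by non-variable patterns, so it only moves, copies or erases whole pieces. The occurrences of pieces at all instants thus form a forest under descent. The system is *finite-copying* if the number of pieces is bounded along each infinite derivation.

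Linear growing systems are finite-copying. So are left-linear shallow systems, since their pieces stay at depth at most one.

**Theorem 2.** *If $\mathcal R$ is finite, left-linear, growing and finite-copying, and $X_1,\dots,X_m$ are regular, then $\mathrm{Rec}(X_1,\dots,X_m)$ is effectively regular.*

The proof bounds the size of an automaton for this set. Let $Q$ saturate the $X_j$ and the set of instances of each non-variable argument of a left-hand side.

A *requirement* is a finite tree labelled by classes and directed away from its root. Its *height* is the number of vertices on a longest branch. A term *meets* it if the term rewrites to the root value of a solution. If $T$ has root label $q$ and immediate subtrees $T_i$, these terms form the set
$$M(T)=\mathrm{pre}\Big(q\cap\bigcap_iM(T_i)\Big).$$
A *$d$-set* is an intersection of sets $M(T)$ with $T$ of height at most $d$; the set of all terms counts as one. There are finitely many $d$-sets. They are regular, can be listed effectively, and are closed under $\mathrm{pre}$.

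For a nonempty $S\subseteq Q$ and a $d$-set $H$, put $\mathrm{Rec}(S;H)=\mathrm{Rec}(q\cap H:q\in S)$. Write $t\approx_dt'$ if the two terms belong to the same $d$-sets and the same sets $\mathrm{Rec}(S;H)$. The index of $\approx_d$ has a computable bound. We show that it is a congruence.

**Lemma 5 (Replacement).** *Consider a derivation, or a finite tree of derivations, that starts with skeleton $C$ and pieces $s_1,\dots,s_n$. Declare some instants observed. Call a piece tested if its instant is observed or the next step erases it. Let $\nu$ be a solution of the forest of tested pieces, labelled by their classes. Suppose that $s'_i\to^*\nu(s)$ whenever the tested piece $s$ is $s_i$ or descends from it.*

*Then the same skeleton steps can be performed from $C[s'_1,\dots,s'_n]$. Each piece is replaced by the value under $\nu$ of its last tested ancestor, itself included, or by the corresponding $s'_i$ if there is none.*

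*Proof.* Leave a piece unchanged until it is tested, and then rewrite it to its value under $\nu$. A skeleton step inspects only erased arguments. Their classes are unchanged, so the step still applies. ∎

Fix an infinite derivation $\Delta$ from $f(t_1,\dots,t_k)$. A piece is *permanent* if it has descendants at all later instants. The number of permanent pieces never decreases and is bounded. So from some instant on they form finitely many disjoint infinite chains, called *spines*.

Along a spine fewer and fewer requirements are met, so the least $d$-set containing its piece is eventually constant. Call this set $H_j$ for spine $j$, and let $S_j$ be the set of classes that this spine takes infinitely often. Choose $n_0$ from which all this has stabilized and spine $j$ takes only classes of $S_j$.

Nonempty finite sets of instants $B_1<B_2<\cdots$ are *sparse* if they come after $n_0$ and no non-permanent piece at an instant of $B_i$ has a descendant at an instant of $B_{i+1}$. This can always be achieved by choosing each $B_{i+1}$ late enough.

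**Lemma 6.** *Let $d\ge2$ and $t_i\approx_dt'_i$ for all $i$. Let $B_1,B_2,\dots$ be sparse, each with fewer than $d$ instants. Then $f(t'_1,\dots,t'_k)$ has a derivation $\Delta'$ with the same skeleton steps as $\Delta$, whose pieces have the same classes at these instants. Moreover, every $d$-set that contains all terms of $\Delta$ contains all terms of $\Delta'$.*

*Proof.* Observe the instants of the $B_i$. If spine $j$ descends from $t_i$, then $t_i$, and hence $t'_i$, lies in $\mathrm{Rec}(S_j;H_j)$. This gives values $\nu$ in $H_j$ for all tested pieces of the spine.

A chain of non-permanent tested pieces meets at most one $B_i$ and contains at most one erasure. These pieces therefore form requirements of height at most $d$. Each hangs from a tested spine piece $s$ or from some $t_i$, which meets it. So $\nu(s)$, respectively $t'_i$, meets it too. This completes $\nu$, and Lemma 5 gives $\Delta'$.

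Let $T$ have height at most $d$ and be met by all terms of $\Delta$. Let $u$ be the term at the last instant of some $B_i$, and $u'$ its counterpart in $\Delta'$. It suffices to show that $u'$ meets $T$.

Follow $\Delta$ from $u$ to the first instant of $B_{i+1}$, and then follow derivations witnessing $T$. Observe only the instants that correspond to vertices of $T$. The tested descendants of a non-permanent piece of $u$ are erased pieces of $\Delta$, and we keep their values $\nu$. The tested descendants of a permanent piece $s$ form requirements of height at most $d$. These are met by $s$, hence by $\nu(s)$. Lemma 5 shows that $u'$ meets $T$. ∎

**Lemma 7.** *For $d\ge2$, the equivalence $\approx_d$ is a congruence.*

*Proof.* Let $t_i\approx_dt'_i$ for all $i$, and put $t=f(t_1,\dots,t_k)$ and $t'=f(t'_1,\dots,t'_k)$.

Suppose that $t$ meets $T$, of height at most $d$. In a witnessing tree of derivations, observe the vertices of $T$. An erasure ends a chain of pieces before the next observation, so the tested pieces form requirements of height at most $d$. Those descending from $t_i$ are met by $t'_i$. By Lemma 5, $t'$ meets $T$.

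Suppose that $\Delta$ witnesses $t\in\mathrm{Rec}(S;H)$. All its terms lie in $H$. Choose sparse single instants whose classes cycle through $S$. Lemma 6 gives $t'\in\mathrm{Rec}(S;H)$. ∎

*Proof of Theorem 2.* The required set is a union of sets $\mathrm{Rec}(S;H)$ with $H$ the set of all terms. By Lemma 7, it has an automaton with at most $N$ states, for a computable $N$. It is also the greatest set $Z$ such that
$$Z\subseteq\bigcap_j\mathrm{pre}(Z\cap X_j).$$
This inclusion is decidable for regular $Z$. Test it on all automata with at most $N$ states, and take the union of the languages that pass. ∎

## 6 Recurrence in Right-Linear Systems

For right-linear systems the recurrence set need not be regular, because of rules such as $f(x,x)\to a$. We use forward computations instead.

**Theorem 3.** *If $\mathcal R$ is finite, right-linear and right-shallow, and $H,X_1,\dots,X_m$ are regular, then it is decidable whether $H\cap\mathrm{Rec}(X_1,\dots,X_m)$ is empty.*

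Replacing each $X_j$ by $X_j\cap\mathrm{post}(H)$ removes $H$ from the problem. Let $\mathit{Gr}$ be the finite set of ground subterms of right-hand sides.

**Definition 6 (Sources).** Consider a step at position $p$ with the rule $l\to r$. A position of the result that is not strictly below $p$ is its own *source*. A position $p.o'.w$ strictly below $p$, where $r|_{o'}$ is a variable $x$, has as sources all $p.o.w$ with $l|_o=x$. The remaining positions have no source. They are *born* at this step, and carry terms of $\mathit{Gr}$. In an idle step every position is its own source. Iterated sources are *ancestors*.

Inspection of these cases gives three properties.

- **(S1)** A position is a source of at most one position, which is not deeper. The first subterm rewrites to the second in at most one step.
- **(S2)** Distinct sources of one position, or of parallel positions, are parallel.
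- **(S3)** If $a$ is a source of a non-root position $b$, then the parent of $b$ has a source that is a proper prefix of $a$. If $a$ and $b$ have equal depth, the parent of $a$ is such a source.

By (S1), a position can be followed forwards along a unique *thread*. Threads may end or merge.

**Lemma 8 (Exchange).** *Consider a derivation $t\to^*t'$, parallel positions $p_1,\dots,p_n$ of $t'$, and terms $s_1,\dots,s_n$, possibly with new constants. Obtain $\tilde t$ by putting $s_j$ at every ancestor of $p_j$ in $t$. Then $\tilde t$ rewrites to $t'[s_1,\dots,s_n]$ using $\mathcal R$ and the rules $g\to s_j$, where $g$ is the term at a born ancestor of $p_j$.*

*Proof.* Make this replacement at every instant, which (S2) permits. A step at or below a replaced position becomes idle. Any other step still applies: replacements inside its redex lie within instances of variables, and agree at all occurrences of a variable. After the step, use the added rules at the born ancestors. ∎

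A *placeholder* is a new constant $\#$ with a *range*. The range is a class of a congruence that saturates every $\mathrm{post}(g)$, $g\in\mathit{Gr}$. Let $\mathcal R_\#$ extend $\mathcal R$ with $g\to\#$ whenever the range lies in $\mathrm{post}(g)$. An *instance* of a term replaces each occurrence of a placeholder, independently, by a term of its range.

**Lemma 9.** *Let $t$ contain no placeholder.*

1. *If $t\to^*_{\mathcal R_\#}D$, then $\mathcal R$ rewrites $t$ to every instance of $D$.*
2. *Suppose that, in a derivation $t\to^*t'$, the parallel positions $p_j$ of $t'$ have no ancestor in $t$. If $t'|_{p_j}$ lies in the range of $\#_j$, then $t\to^*_{\mathcal R_\#}t'[\#_1,\dots,\#_n]$.*

*Proof.* For a step $D_1\to_{\mathcal R_\#}D_2$, every instance of $D_2$ is reached from an instance of $D_1$. This holds by right-linearity for rules of $\mathcal R$, and by definition for the added rules. Induction proves statement 1. In statement 2, a born ancestor $g$ of $p_j$ rewrites to $t'|_{p_j}$, so $g\to\#_j$ is a rule. Apply Lemma 8. ∎

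Let $Q$ saturate the $X_j$, and $\{g\}$ and $\mathrm{post}(g)$ for all $g\in\mathit{Gr}$. The *past* of a term $t$ is $\{q\in Q\mid t\in\mathrm{post}(q)\}$. It can only grow under rewriting. Let $Q'$ refine $Q$ and saturate every $\mathrm{post}(q)$, so that a $Q'$-class determines the past.

A *profile* is a tuple $\rho=(\rho_0,\dots,\rho_{m-1})\in Q^m$, indexed modulo $m$. A *goal* is a triple $\gamma=(c,\rho,k)$ with $c\in Q'$ and $c\subseteq\rho_k$. It is *feasible* if $c\cap\mathrm{Rec}(\rho)\ne\emptyset$. It suffices to compute the feasible goals. We use placeholders $\#_q$ with range $q\in Q$, and $\#_\gamma$ with range $c$.

The next definition describes a position that keeps some arguments forever and renews the others. The sets $A_i$ account for equality tests against the kept arguments.

**Definition 7 (Joint).** A *joint* consists of sets $A_1,\dots,A_n\subseteq Q$ and terms $C_0,\dots,C_{m-1}$. Each $C_k$ is a symbol of $\mathcal F$ whose arguments are new constants $\square_1,\dots,\square_n$, once each, and placeholders $\#_q$. For every $k$ there must be a term $K_k$ with two properties.

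- $K_k$ arises from $C_k$ by replacing each occurrence of a $\#_q$ by a term over $\mathcal F\cup\{\square_1,\dots,\square_n\}$. This term evaluates to $q$ when each occurrence of $\square_i$ in it is read as some class of $A_i$.
- $K_k$ rewrites to $C_{k+1}$ using $\mathcal R_\#$ and the rules $g\to\square_i$ with $g\in\mathit{Gr}$ and $\{g\}\in A_i$.

The first property defines a regular set, and the system in the second is right-linear and right-shallow. So the finitely many joints can be computed.

Contexts $\tilde C_0,\dots,\tilde C_{m-1}$ form a *cycle on* terms $\bar x=(x_1,\dots,x_n)$ if $\tilde C_k[\bar y]\to^*\tilde C_{k+1}[\bar y]$ for all $k$ and all $y_i\in\mathrm{post}(x_i)$.

**Lemma 10.** *If the past of each $x_i$ contains the set $A_i$ of a joint, then some instances of its terms $C_k$ form a cycle on $\bar x$.*

*Proof.* In $K_k$, replace each occurrence of $\square_i$ that was read as a class $a$ by a term of $a$ that rewrites to $x_i$. This gives an instance $\tilde C_k$ of $C_k$. Substituting $y_i$ for $\square_i$ yields
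$$\tilde C_k[\bar y]\to^*K_k[\bar y]\to^*_{\mathcal R_\#}C_{k+1}[\bar y].$$
Apply Lemma 9(1). ∎

**Definition 8 (Closed set of goals).** For a set $W$ of goals, let $N_{\rho,k}$ be the least sets satisfying the following clauses.

- If $\gamma=(c,\rho,k)\in W$, then $\#_\gamma\in N_{\rho,k}$.
- Take a joint and profiles $\rho^1,\dots,\rho^n$ such that $C_j[\rho^1_j,\dots,\rho^n_j]$ evaluates to $\rho_j$ for every $j$. If $D_i\in N_{\rho^i,k}$ and the past of every instance of $D_i$ contains $A_i$, for all $i$, then $C_k[D_1,\dots,D_n]\in N_{\rho,k}$.

The set $W$ is *closed* if, for every $(c,\rho,k)\in W$, the system $\mathcal R_\#$ rewrites some term of $c$ into $N_{\rho,k+1}$.

A tree automaton can compute the set of $Q'$-classes of the instances of a term. Hence the $N_{\rho,k}$ are effectively regular, and closedness is decidable. Theorem 3 follows from the next two lemmas: the feasible goals are the union of the closed sets.

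**Lemma 11 (Correctness).** *Every goal of a closed set is feasible.*

*Proof.* For each $\gamma=(c,\rho,k)\in W$, fix a term $s_\gamma\in c$ witnessing closedness. Let $Z_{\rho,k}$ be the least sets that contain

- these terms $s_\gamma$, and
- every $\tilde C_k[\bar x]$, where $x_i\in Z_{\rho^i,k}$, the $\tilde C_j$ form a cycle on $\bar x$, and $\tilde C_j[\rho^1_j,\dots,\rho^n_j]\subseteq\rho_j$ for all $j$.

Then $Z_{\rho,k}\subseteq\rho_k$. By induction and Lemma 10, each term of $N_{\rho,k}$ has an instance in $Z_{\rho,k}$.

We show by induction that every term of $Z_{\rho,k}$ rewrites into $Z_{\rho,k+1}$. For $s_\gamma$, this follows from closedness and Lemma 9(1). For $\tilde C_k[\bar x]$, first rewrite each $x_i$ to some $y_i\in Z_{\rho^i,k+1}$, and then move to $\tilde C_{k+1}[\bar y]$. The contexts are still a cycle on $\bar y$. Iterating gives $s_\gamma\in\mathrm{Rec}(\rho)$. ∎

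**Lemma 12 (Completeness).** *The set of feasible goals is closed.*

*Proof.* Let $(c,\rho,k)$ be feasible, as witnessed by a derivation $\Delta$ from $s\in c$.

*Nodes.* A *node* is an infinite thread, where threads that merge are identified. By (S1) its depth is eventually constant. By (S3), unless it is the root, its parent positions eventually form a node. So the nodes form a tree. At late instants, the children of a node occupy distinct argument positions. Call its other arguments *transient*. The subterms at a node $\eta$ form a derivation $\Delta_\eta$, and ancestors in $\Delta_\eta$ are ancestors in $\Delta$.

Call a node *old* if it has an ancestor at instant $0$. There are finitely many old nodes. They include the root, and (S3) shows by induction that they are closed under parents. Each of the finitely many threads present at a given instant either ends or becomes a node. Therefore:

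> **(∗)** For every instant $n$, at all sufficiently late instants no transient argument of an old node has an ancestor at $n$.

For each $j$, choose an infinite set $I_j$ of late instants at which the whole term lies in $\rho_j$ and the following data are constant.

- For each old $\eta$: the term $C^\eta_j$ obtained from its subterm by putting $\square_i$ at its $i$-th child and $\#_q$ at each transient argument of class $q$.
- For each $\eta$ that is old or a child of an old node: its $Q'$-class $c^\eta_j$, and hence its $Q$-class $\rho^\eta_j$.

Let $A^\eta_i$ be the final past of the $i$-th child of an old node $\eta$. Let $n_0$ be an instant by which all these pasts are attained.

*These data form joints.* Take $n\in I_j$, and take $n'\in I_{j+1}$ late enough for (∗). Apply Lemma 8 to $\Delta_\eta$ between $n$ and $n'$, so that the last term becomes $C^\eta_{j+1}$. Its transient arguments have no ancestors at $n$, and their born ancestors need only rules of $\mathcal R_\#$. Every ancestor of the $i$-th child rewrites to that child, so its class belongs to $A^\eta_i$. By (S2), the ancestors of this child at $n$ are the child itself and positions within transient arguments. The first term is thus a valid $K_j$.

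*The target term.* Take $n\in I_{k+1}$ late enough for (∗) with respect to both $0$ and $n_0$. In the term at $n$, replace each transient argument of an old node by its $\#_q$. Replace each non-old child $\eta$ of an old node by the placeholder of $(c^\eta_{k+1},\rho^\eta,k+1)$. This goal is feasible, as $\Delta_\eta$ shows. Call the result $D$. Lemma 9(2) gives $s\to^*_{\mathcal R_\#}D$.

To obtain $D\in N_{\rho,k+1}$, only the condition on pasts remains. Let $\eta$ be a child of an old node, let $a$ belong to its final past, and let $D'$ be an instance of the subterm of $D$ at $\eta$. Choose $z\in a$ that rewrites to the subterm at $\eta$ at instant $n_0$, and continue along $\Delta_\eta$ to instant $n$. The term $D'$ arises from the last term by replacing certain subterms $y$ by terms $y'$. Apply Lemma 8 to these replacements.

A born ancestor of $y$ rewrites to $y'$, because $y$ and $y'$ have the same $Q$-class. By (∗), a transient $y$ has no ancestor in $z$. Every other $y$ has the same past as $y'$. So each ancestor of $y$ in $z$ can be replaced by a term of the same $Q$-class that rewrites to $y'$. The modified $z$ still lies in $a$, and it rewrites to $D'$. ∎

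## 7 Verification of R-LTL Properties

**Theorem 4 (Model checking).** *Let $\mathcal R$ be finite and $\mathcal P$ admissible. Interpret formulas on the infinite paths of $\dashrightarrow_{\mathcal P}$.*

**(a)** *If $\mathcal R$ is left-linear, growing and finite-copying, and $\mathcal P$ is left-linear, then every R-CTL\* state formula defines an effectively regular set of terms.*

**(b)** *If $\mathcal R$ is right-linear and right-shallow, and $\mathcal P$ is right-linear, then it is decidable whether an R-LTL formula holds on all paths from a regular set $E$.*

*In particular, R-LTL model checking from a regular set is decidable for every finite shallow $\mathcal R$ that is left-linear or right-linear, and every $\mathcal P\subseteq\mathcal R$.*

For each initial class, the action words whose trace satisfies, or violates, a given R-LTL formula form an $\omega$-regular language. So the theorem follows from the next lemma, with an induction on path quantifiers in case (a).

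**Lemma 13.** *Let $L\subseteq\Gamma^\omega$ be $\omega$-context-free, and consider the set of terms that have a path labelled in $L$. In case (a) this set is effectively regular. In case (b) it is decidable whether it meets a regular set $E$.*

*Proof.* Write $\mathrm{pre}_w$ and $\mathrm{post}_w$ for preimage and image under $\xrightarrow{w}$. A regular set is a finite union of sets $f(X_1,\dots,X_k)$ with regular $X_i$, and steps below the root act on each $X_i$ separately. A repeated variable contributes an intersection. Hence $\mathrm{pre}_w$ effectively preserves regularity in case (a), and $\mathrm{post}_w$ does so in case (b).

The language $L$ is effectively a finite union of sets $UV^\omega$ with $U,V$ context-free [8]. We may assume $U,V\subseteq\Gamma^+$, $VV\subseteq V$ and $UV\subseteq U$. By Lemmas 3 and 4, a term has a path labelled in $UV^\omega$ exactly when it has one labelled $uv^\omega$, with $u,v$ in computable finite bases. It remains to treat one such lasso.

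**Case 1: $v$ has no collapsing action.** Assume that $vv$ is consistent, since otherwise there is no path. Write $i\,\pi\,j$ if the diagram of $v$ has a path from input $i$ to output $j$. Replacing $v$ by a power makes $\pi$ idempotent.

Paths labelled $v^\omega$ correspond to solutions of the infinite periodic diagram of $v^\omega$. Each $i$ with $i\,\pi\,i$ gives an infinite periodic path in this diagram, called a *track*. Tracks are disjoint.

In case (a), an output is reached from at most one input, so $i\,\pi\,j$ implies $i\,\pi\,i$. The vertices off the tracks therefore form finite trees, each spanning at most two periods. They have finitely many shapes, which we evaluate from the leaves using $\mathrm{pre}$ and intersection.

- A tree hanging from a track restricts the label of its track vertex to a regular set.
- A tree rooted at input $i$ of the first period gives a regular set $Y_i$ of possible initial arguments.
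- Any other tree is either solvable or not.

The track starting at input $i$ now has periodic regular labels $X_1,\dots,X_m$. Put $Y_i=\mathrm{Rec}(X_1,\dots,X_m)$, computed by Theorem 2. The set of terms with a $v^\omega$-path is empty or equals $f(Y_1,\dots,Y_k)$, where $f$ is the root of the first left-hand side of $v$. Apply $\mathrm{pre}_u$.

In case (b), an input reaches at most one output, so $i\,\pi\,j$ implies $j\,\pi\,j$. The vertices off the tracks again form finite trees, now directed towards their roots. Split the terms of $\mathrm{post}_u(E)$ with root $f$ into finitely many sets $f(E_1,\dots,E_k)$. For each set, add edges from new vertices labelled $E_i$ to the first inputs. Evaluate the finite trees using $\mathrm{post}$ and intersection. Each track then has ultimately periodic regular labels. Theorem 3 decides its solvability, with $H$ the set of possible values at the end of the non-periodic part.

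**Case 2: $v$ has a collapsing action.** Then $\mathcal P\subseteq\mathcal R$. Rotate the lasso so that $v$ ends with a collapse, and put $c=\mathrm{cl}(v)$.

In case (a), let $Y$ be the greatest set with $Y\subseteq\mathrm{pre}(c\cap\mathrm{pre}_v(Y))$. It consists of the terms having a derivation with infinitely many disjoint $v$-segments that start in $c$. By Lemma 1, the terms with a $uv^\omega$-path form $\mathrm{pre}_{uv}(Y)$.

Take $d=|v|+2$, and define $\approx_d$ over a refinement of $Q$ as in Section 5. We claim that "$\approx_d$-equivalent and agreeing on $Y$" is a congruence. Let $t_i,t'_i$ be so related, and let $\Delta$ witness $f(t_1,\dots,t_k)\in Y$.

- Suppose that at some instant the whole term is a piece, descending from $t_i$. Then $t_i\in Y$, so $t'_i\in Y$. Use Lemma 5 up to this instant, observing nothing. The erased pieces give requirements of height one, and we obtain $f(t'_1,\dots,t'_k)\to^*t'_i$.
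- Otherwise all root steps are skeleton steps. For a $v$-segment, take its first instant and the instants at which its root steps are applied. Lemma 6, applied to a sparse family of these sets, reproduces infinitely many segments.

In both cases $f(t'_1,\dots,t'_k)\in Y$. With Lemma 7 this proves the claim. So $Y$ has an automaton of computably bounded size, and we find it as in the proof of Theorem 2.

In case (b), put $H=\mathrm{post}_{uv}(E)$. Refine $Q$ to saturate all $\mathrm{post}(g)$, $g\in\mathit{Gr}$, and take a placeholder $\#_e$ for each refined class $e$. We claim that the lasso is realizable exactly when, for some $e\subseteq c$, both $H$ and $\mathrm{post}_v(e)$ contain a term that $\mathcal R_\#$ rewrites to $\#_e$. This condition is decidable.

Suppose that $t\in H$, $s\in e$ and $s\xrightarrow{v}s'$, and that $t$ and $s'$ rewrite to $\#_e$. By Lemma 9(1), both rewrite to $s$. By Lemma 1, $s\in H$ and $s\xrightarrow{v}s$.

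Conversely, let $t_0\xrightarrow{v}t_1\xrightarrow{v}\cdots$ with $t_0\in H$. At a root collapse, every non-root thread ends or loses depth. Hence all non-root threads are finite. Fix $i$. For large $j$, the arguments of the redex that collapses to $t_j$ have no ancestor in $t_i$. Apply Lemma 9(2) to the occurrences of the collapsing variable, and then collapse. This rewrites $t_i$ to the placeholder of the class of $t_j$. A class $e$ containing infinitely many $t_j$ therefore satisfies the condition. ∎

Allowing context-free languages in Lemma 13 lets the root steps use a call stack.

**Corollary (Call stack).** *Let $\mathcal R$ and $\mathcal P$ satisfy (a) or (b), with no collapsing rule in $\mathcal P$. Suppose that the root symbols of $\mathcal P$ occur neither in $\mathcal R$ nor below the root in $\mathcal P$. Give them an extra argument holding a stack over new symbols. Replace each rule $f(\bar l)\to f'(\bar r)$ of $\mathcal P$ by finitely many rules*
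$$f(\alpha(z),\bar l)\to f'(\beta(z),\bar r),$$
*where $\alpha,\beta$ are words of unary stack symbols and $z$ is a new variable. Then R-LTL remains decidable from any regular set of terms $f(\mathit{stack},t_1,\dots,t_k)$ whose $t_i$ contain no root or stack symbols. The predicates may inspect the stack.*

*Proof.* No rule of $\mathcal R$ changes the stack. Take a deterministic automaton for the predicates and the initial set. Choose $Q$ so that the class of $f(t_1,\dots,t_k)$ determines $f$ and the states of the $t_i$. A pushdown automaton reading actions can guess an initial stack and maintain it. As in [12], it stores in each cell the state of the word below, and so knows which predicates hold. For each initial class, the violating action words thus form an $\omega$-context-free language. Apply Lemma 13. ∎

We finish with the limits of Theorem 4.

**Theorem 5 (Limits).** *R-LTL model checking from a regular set is undecidable for finite $\mathcal P\subseteq\mathcal R$ in each of the following cases.*

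1. *$\mathcal R$ is linear, $\mathcal R\setminus\mathcal P$ is ground, and $\mathcal P$ is shallow except for variables at depth two on the right.*
2. *The same holds, with variables at depth two on the left instead.*
3. *$\mathcal R$ is left-linear and growing, and $\mathcal P=\{\mathit{top}(x)\to\mathit{top}(x)\}$.*
4. *$\mathcal R$ is shallow, with no linearity assumption, and $\mathcal P$ is as in case 3.*

*Proof.* (1) It is undecidable whether a lossy counter machine has an infinite run from some initial configuration [18]. Zero tests may be replaced by resets. By monotonicity, an infinite lossy run then exists exactly when an infinite run without losses does.

Represent a configuration by $\delta(s^{n_1}(0),\dots,s^{n_k}(0))$, where $\delta$ is the next transition. For consecutive transitions, put $\delta(\bar x)\to\delta'(\bar r)$ in $\mathcal P$. Here $r_i=s(x_i)$ if $\delta$ increments counter $i$, $r_i=0$ if it resets it, and $r_i=x_i$ otherwise. The only other rule is $s(0)\to0$. Let $\psi$ say that every decrement changes the parity of its counter. Paths satisfying $\psi$ are lossy runs, and runs without losses give such paths. So $\neg\psi$ holds on all paths exactly when there is no infinite run.

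(2) Büchi nonemptiness is undecidable for counter automata whose counters may increase spontaneously [10, Theorem 2.9]. Use the ground rule $0\to s(0)$. A root rule replaces $s(x_i)$ by $x_i$ for a decrement, keeps a matched $0$ for a zero test, and leaves the arguments unchanged for an increment. The formula $\psi$ requires acceptance and a parity change at every increment. Paths satisfying it give accepting runs. Conversely, an accepting run may be assumed to err only just before decrementing a zero counter, and it then gives such a path.

(3) Take the machine of (1). Use *cell* symbols $\langle\delta,\pi,b\rangle$, with $\pi\in\{0,1\}^k$ and $b\in\{0,1\}$. Besides $s(0)\to0$ and the rule for $\mathit{top}$, take
$$\langle\delta,\pi,b\rangle(\bar x)\to h\big(\langle\delta,\pi,1-b\rangle(\bar x),\ \langle\delta',\pi',1-b\rangle(\bar r)\big).$$
Here $\delta'$ and $\bar r$ are as in (1), and $\pi'$ is arbitrary except that $\pi'_i\ne\pi_i$ when $\delta$ decrements counter $i$. Let $X_b$ say that every cell has bit $b$ and that its $\pi$ lists the parities of its arguments. An initial term has one cell below $\mathit{top}$, holding an initial configuration.

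An infinite run without losses gives a path satisfying $\mathbf{GF}X_0\land\mathbf{GF}X_1$: in each round, every cell creates a cell for the next configuration of the run. Conversely, between a visit to $X_b$ and a visit to $X_{1-b}$, every existing cell must create a new one. At the second visit, the new cell holds a lossy successor of the configuration its creator held at the first. Following new cells gives an infinite lossy run.

(4) Reachability $s\to^*t$ is undecidable for shallow systems [20]. Check $\mathbf G\neg\{\mathit{top}(t)\}$ from $\mathit{top}(s)$. ∎

## 8 Conclusion, Discussion

For admissible root rules and fixed predicates, the abstraction of Boyer and Genet has a finite over-approximation that loses no R-LTL property, provided the Kripke structure carries a fairness condition. By comparison, the equational abstractions of [19] are supplied by the user and are sound but in general incomplete. For the two classes of Theorem 4, all R-LTL properties are moreover decidable.

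Several ingredients have precedents. Atig, Bouajjani and Touili [1] use the fact that intermittent observations of a process are closed under subwords. Lemma 2 extends this idea to processes that are copied, compared or promoted to the root. Lemma 4 is in the spirit of van Leeuwen [16]. The encoding of lassos in Theorem 1 is that of Calbrix, Nivat and Podelski [6], and Ogawa [23] relates well-quasi-orders to $\omega$-regularity. The separation of old and fresh material in Section 6 follows the arguments for ground and tree-automatic systems in [3, 17, 25].

Two questions remain. We do not know whether the structure of Theorem 1 can be computed under the hypotheses of Theorem 4, since our procedure treats one formula at a time. We also give no complexity bound for that procedure.
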